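\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{geometry}
\renewcommand{\baselinestretch}{1.15}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Worst-Case False Discovery Rate of the Benjamini--Hochberg Method at Small Levels for Normal Statistics Whose Correlation Matrix Has Eigenvalues Bounded Away from Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By how much can the false discovery rate (FDR) of the Benjamini--Hochberg (BH) method exceed its level $\alpha$ when it is applied to correlated $z$-tests? It was recently found that an excess is possible. Lei (2026) conjectured that, as $\alpha\to0$, the worst-case FDR is asymptotic to $\alpha\sqrt{\log(1/\alpha)}/(2\sqrt\pi)$ for two-sided tests and to twice this for one-sided tests. This has been proved for models with a bounded or slowly growing number of common factors. We prove it, with a remainder of order $\alpha\log\log(1/\alpha)$, for the class of all correlation matrices with smallest eigenvalue at least $\lambda$, for each fixed $\lambda\in(0,1)$. The numbers of hypotheses, factors and false nulls are unrestricted, as are the means, and the leading term does not depend on $\lambda$. The result identifies the asymptotically largest level at which the BH method can be run when only the variances and such an eigenvalue bound are known. The proof shows that the BH threshold is essentially the exit time from a decreasing family of convex sets, and bounds the FDR of every threshold of that form. The conjecture without an eigenvalue bound is not settled here.
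\end{abstract}

\section{Introduction}

The stepup method of \citet{BH95} controls the false discovery rate (FDR) for independent test statistics and under certain forms of positive dependence [\citet{BY01}, \citet{Sarkar02}]. These results do not cover two-sided tests of correlated normal means. For many years the BH method was nevertheless believed to be valid for such tests [\citet{RB07}, \citet{Benjamini10}].

\citet{Sarkar23} approached the question by conditioning each statistic on the others. Part of its variance survives the conditioning, and he used this part to construct weighted BH methods with proven FDR control. \citet{SZ25} and \citet{GS25} developed the idea further, in one version using the smallest eigenvalue of the correlation matrix as the surviving variance. \citet{GS26} derived from it bounds on the FDR of the original BH method. Their upper bound grows with the number of hypotheses when the conditional variances stay below one.

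The belief itself turned out to be false. \citet{Dobriban26} gave a counterexample, and \citet{Lei26} showed that no bound of the form $C\alpha$ holds. Write $L=\log(1/\alpha)$, and let $s=2$ for two-sided and $s=1$ for one-sided tests. Lei proved that the worst-case FDR over one-factor models is asymptotic to
\begin{equation}\label{rate}
\frac{\alpha\sqrt L}{s\sqrt\pi}\qquad\text{as }\alpha\to0,
\end{equation}
and conjectured that general correlation matrices do no worse. \citet{Wei26} extended (\ref{rate}) to models with $o(\sqrt L/\log L)$ factors. He also found the order of the worst case under a lower bound on the eigenvalues when the number of false nulls is at most a fixed power of $1/\alpha$. With no limit on the factors or the false nulls, his upper bound is of order $\alpha L$.

This paper proves that (\ref{rate}) is the worst case, with its constant, over all correlation matrices whose smallest eigenvalue is at least a fixed $\lambda\in(0,1)$. This class allows any number of factors, and its largest eigenvalues can be proportional to the dimension. No argument based on the null statistics alone can give such a result. Indeed, if the non-null $p$-values are arbitrary, the worst case under the same eigenvalue bound on the nulls is asymptotic to $\alpha L$ [\citet[Section 3.2]{Wei26}].

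What normality of the non-null statistics provides is convexity. Given the common factors, the expected number of statistics beyond a threshold is nearly a convex function of those factors, as long as the BH method has not yet stopped. There are two obstacles to using this. First, the expected count might run almost tangent to the BH boundary, so that a tiny departure from convexity decides the outcome. We show that this is improbable for every mean vector. Second, the convex sets that arise are not symmetric, and they may face in different directions at different thresholds. We control them through Ehrhard's inequality and a bound on the size of the set of their barycenters.

Section 2 collects the notation and some basic facts. Section 3 states and proves the upper and lower bounds. Section 4 discusses the choice of level, directional errors and some special cases, and Section 5 contains concluding remarks.

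\section{Preliminaries}

Let $X\sim N_d(\mu,\Sigma)$, where $\Sigma$ is a correlation matrix with $\Sigma\succeq\lambda I_d$, $0<\lambda<1$. In the two-sided problem we test $H_i:\mu_i=0$ and put $\mathcal S=\{1,-1\}$. In the one-sided problem we test $H_i:\mu_i\le0$ and put $\mathcal S=\{1\}$. Thus $s=|\mathcal S|$. Let $I_0$ be the set of true nulls.

We write $\phi$ and $\Phi$ for the standard normal density and cdf, $Q=1-\Phi$, and $\gamma$ for the standard normal law on $\R^d$. The hazard $h=\phi/Q$ satisfies $0<h'<1$ and $x<h(x)\le x_++1$, and $h(x)\ge x+1/(2x)$ for $x\ge2$. In particular,
\begin{equation}\label{mills}
Q(x+t)\le e^{-xt}Q(x),\qquad \int_x^\infty Q\le Q(x)/x\qquad(x>0,\ t\ge0).
\end{equation}
The letter $C$ denotes positive constants that depend only on $\lambda$.

Put $\sigma=\sqrt\lambda$ and $r=\sqrt{1-\lambda}$. Factoring $\Sigma-\lambda I_d$, we can write
\[
X_i=\mu_i+Z_i,\qquad Z_i=\ip{a_i}{G}+\sigma\xi_i,\qquad |a_i|=r,
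\]
where $G\sim\gamma$ and the $\xi_i\sim N(0,1)$ are independent. We treat each tail of a test separately. For $u=(i,e)$ with $e\in\mathcal S$, let $(X_u,\mu_u,Z_u,a_u)=e\,(X_i,\mu_i,Z_i,a_i)$. When a point $g\in\R^d$ is under discussion, we write $Y_u=\ip{a_u}{g}$.

Let $0<\alpha<1/2$. For $x>0$ define
\[
N(x)=\#\{u:X_u\ge x\},\qquad B(x)=\frac{sd\,Q(x)}{\alpha},
\]
\[
M(x,g)=\sum_uQ\Big(\frac{x-\mu_u-Y_u}{\sigma}\Big),\qquad f(x,g)=\frac{M(x,g)}{B(x)}.
\]
Given $G=g$, the count $N(x)$ is a sum of $d$ independent Bernoulli variables, and its mean is $M(x,g)$. Define $x_1>\dots>x_d$ by $B(x_k)=k$, and put $c=x_d$. Then $Q(c)=\alpha/s$ and $c=\sqrt{2L}+O(1)$.

The BH method makes $R=\max\{k:N(x_k)\ge k\}$ rejections, with $R=0$ if there is no such $k$. If $R\ge1$, its threshold is $T=x_R$, and it rejects $H_i$ when $X_{(i,e)}\ge T$ for some $e\in\mathcal S$. For $I\subset\{1,\dots,d\}$, let
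\[
V_I=\#\{u=(i,e): i\in I,\ H_i\text{ is rejected},\ Z_u\ge T\}.
\]
Then $\FDR\le\E\{V_{I_0}/(R\vee1)\}$.

For $|a|=r$, let $Z=\ip aG+\sigma\xi$ with $\xi\sim N(0,1)$ independent of $G$. Let $P_{a,x}$ be the law of $G$ given $Z\ge x$. Its density with respect to $\gamma$ is
\[
\ell_a(x,g)=Q\Big(\frac{x-\ip ag}{\sigma}\Big)\Big/Q(x).
\]
Our first lemma is a conditional form of the leave-one-out formula of \citet{Sarkar02,Sarkar23}. \citet[Section 4]{Wei26} uses it with the supremum taken over all thresholds.

\begin{lemma}\label{loo}
Let $\mathcal B\subset\R^d$ and $\mathcal T(g)\subset\R$ be measurable. Then
\[
\E\frac{V_I}{R\vee1}\le\Pr\big\{G\in\mathcal B,\text{ or }R\ge1\text{ and }T\notin\mathcal T(G)\big\}
+\frac{\alpha}{sd}\sum_{i\in I}\sum_{e\in\mathcal S}\E\Big\{\one(G\notin\mathcal B)\sup_{x\in\mathcal T(G)}\ell_{ea_i}(x,G)\Big\}.
\]
\end{lemma}

{\it Proof.} Let $T_i$ be the BH threshold when the $i$th $p$-value is replaced by zero. If $H_i$ is rejected, then $T=T_i$ and $R=B(T_i)$. Outside the event in the first term, $V_I/(R\vee1)$ is therefore at most the sum over $i\in I$ and $e\in\mathcal S$ of
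\[
\one\{G\notin\mathcal B,\ T_i\in\mathcal T(G),\ eZ_i\ge T_i\}/B(T_i).
\]
Since $T_i$ does not involve $\xi_i$, integrating over $\xi_i$ proves the lemma.

\medskip
We use one recent result, \citet[Corollary 3.2]{Wei26}. If $Z_1,\dots,Z_m$ are jointly normal with standard normal marginals, then, whatever their correlations,
\begin{equation}\label{wei}
\Pr\big\{\#\{i:|Z_i|\ge z\}\ge 2mQ(z)/t\ \text{ for some }z>0\big\}\le \mathrm e\,t\qquad(t>0),
\end{equation}
where $\mathrm e=2.718\ldots$. Put $A=4+\sigma^{-2}$ and $\delta=\exp(-2A)/2$, and define
\[
M_0(z,g)=\E[\#\{i:|Z_i|\ge z\}\mid G=g],\qquad
\G=\{g:M_0(z,g)\le\delta B(z)\text{ for all }z>0\}.
\]
The set $\G$ does not depend on $\mu$.

\begin{lemma}\label{good}
We have $\gamma(\G^c)\le C\alpha$. If $g\in\G$ and $z>0$, each of $\#\{u:Y_u\ge z\}$ and $\#\{u:Y_u\le-z\}$ is at most $2\delta B(z)\le B(z)$.
\end{lemma}

{\it Proof.} Replicate every $Z_i$ a total of $m$ times, with the same $G$ and fresh $\xi$'s. Apply (\ref{wei}) to these $md$ variables with $t=2\alpha/(s\delta)$. If $g\notin\G$, the law of large numbers shows that the event in (\ref{wei}) has conditional probability tending to one as $m\to\infty$. Fatou's lemma gives the first claim. For the second, each $u$ counted contributes at least $1/2$ to $M_0(z,g)$.

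\medskip
For a Borel set $K$ and a given $a$, put $\psi_K(z)=\Pr(G\in K\mid Z=z)$. The conditional law here is $N(za,I_d-aa')$, which is nonsingular, so $\psi_K$ is smooth.

\begin{lemma}\label{tilt}
Let $|a|=r$.
\begin{enumerate}
\item[(i)] If $|t|\le t_0\le1$, then $\ell_a(y+t,g)\le\ell_a(y,g)+Ct_0\{\ell_a(y-1,g)+\ell_a(y+1,g)\}$.
\item[(ii)] $P_{a,x}(K)\le\sigma^{-1}\sup_{v\in\R^d}\gamma(K-v)$.
\item[(iii)] $P_{a,x+\epsilon}(K)-P_{a,x}(K)\le\epsilon\sup_{z\ge x}\{\psi_K'(z)\}_+$ for $\epsilon>0$.
\end{enumerate}
\end{lemma}

{\it Proof.} Since $0<h'<1$, the function $t\mapsto\ell_a(y+t,g)\exp\{t^2/(2\sigma^2)\}$ is log-convex, hence convex. This gives (i). The density of $N(za,I_d-aa')$ is at most $\sigma^{-1}$ times that of $N(za,I_d)$, which gives (ii). For (iii) we use the quantile coupling, as in \citet[Section 3.2]{Wei26}. With $\omega$ uniform on $(0,1)$, the variable $W_x=Q^{-1}(\omega Q(x))\ge x$ has the law of $Z$ given $Z\ge x$. Moreover $dW_x/dx=h(x)/h(W_x)\in(0,1]$ and $P_{a,x}(K)=\E\psi_K(W_x)$.

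\section{Main Results}

Let $F_\lambda(\alpha)$ be the supremum of the FDR of the level-$\alpha$ BH method over all $d\ge1$, all $\mu\in\R^d$, and all $d\times d$ correlation matrices $\Sigma\succeq\lambda I_d$.

\begin{theorem}\label{upper}
For every $\lambda\in(0,1)$ there is a constant $C_\lambda$ such that, for all $0<\alpha\le1/10$, all $d$ and $\mu$, and all correlation matrices $\Sigma\succeq\lambda I_d$,
\[
\FDR\le\frac{|I_0|}{d}\,\frac{\alpha\sqrt{\log(1/\alpha)}}{s\sqrt\pi}+C_\lambda\,\alpha\log\log(1/\alpha).
\]
More generally, for any $I$, the same bound with $|I|$ in place of $|I_0|$ holds for $\E\{V_I/(R\vee1)\}$.
\end{theorem}

\begin{theorem}\label{lower}
For every $\lambda\in(0,1)$ and $0<\alpha<1/2$,
\[
F_\lambda(\alpha)\ge\frac{\alpha\sqrt{\log(1/\alpha)}}{s\sqrt\pi}.
\]
\end{theorem}

Together they give, for each fixed $\lambda\in(0,1)$,
\begin{equation}\label{sharp}
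F_\lambda(\alpha)=\frac{\alpha\sqrt{\log(1/\alpha)}}{s\sqrt\pi}+O\big(\alpha\log\log(1/\alpha)\big)\qquad(\alpha\to0).
\end{equation}

Sections 3.1--3.3 prove Theorem 1. By enlarging $C_\lambda$, we may assume there that $\alpha$ is smaller than a constant depending only on $\lambda$. So $c$ is as large as we need.

\subsection{The BH threshold and convex sets}

Put
\[
\eta(x)=x^{-20},\qquad \epsilon=\frac{30\log c}{c},\qquad y_n=c+2+n\epsilon\quad(n\ge0).
\]
Then $\epsilon\le1/3$, and by (\ref{mills}), $B(x+\epsilon)\le x^{-30}B(x)$ for all $x\ge c$. Define
\[
O_n=\{g\in\G: f(x,g)\le1+\eta(x)\text{ for all }x\in[c,y_n]\}.
\]
Roughly, this is the set of factor values for which the BH threshold can lie beyond $y_n$. Passing to its convex hull costs only one step of the grid. The tangent-line majorant in the following proof is used for null statistics by \citet[Theorem 3.3]{Wei26}.

\begin{lemma}\label{hull}
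Let $n\ge1$. If $g$ lies in the closed convex hull of $O_n$, then $f(x,g)\le1+2\eta(x)$ for all $x\in[c,y_{n-1}]$.
\end{lemma}

{\it Proof.} Fix $x\in[c,y_{n-1}]$. Let $\tilde Q(t)=Q(t)$ for $t\ge0$ and $\tilde Q(t)=1/2-\phi(0)t$ for $t<0$. This function is convex and is at least $Q$. Hence
\[
\tilde M(g)=\#\{u:\mu_u>2x+1\}+\sum_{u:\,\mu_u\le2x+1}\tilde Q\Big(\frac{x-\mu_u-Y_u}{\sigma}\Big)
\]
is a continuous convex majorant of $M(x,\cdot)$. It suffices to show that $\tilde M(g)-M(x,g)\le\eta(x)B(x)$ for $g\in O_n$.

Let $D=\{u:\mu_u+Y_u\ge x\}$. Each $u\in D$ contributes at least $Q(\epsilon/\sigma)\ge1/4$ to $M(x+\epsilon,g)\le2B(x+\epsilon)$. Thus $|D|\le8B(x+\epsilon)$.

An index with $\mu_u>2x+1$ either lies in $D$ or has $Y_u<-x-1$. By Lemma \ref{good}, there are at most $9B(x+\epsilon)$ such indices. For any other index, the excess of its $\tilde Q$-term over its $Q$-term is at most
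\[
\sigma^{-1}(\mu_u+Y_u-x)_+\le\sigma^{-1}\{(2x+2)\one(u\in D)+(Y_u-x-1)_+\}.
\]
Finally, $\sum_u(Y_u-x-1)_+\le\int_{x+1}^\infty B\le B(x+1)$. Altogether,
\[
\tilde M(g)-M(x,g)\le CxB(x+\epsilon)\le Cx^{-29}B(x),
\]
which proves the lemma.

\medskip
The small error in Lemma \ref{hull} matters only when $f(\cdot,g)$ comes very close to one without clearly passing it. This happens on the sets
\[
E_n=\Big\{g:\ \max_{[y_n,y_{n+1}]}f(\cdot,g)\ge1-\eta(y_n),\quad\max_{[y_n,y_{n+2}]}f(\cdot,g)\le1+2\eta(y_n)\Big\}.
\]
The next lemma says that no choice of means makes such a near tangency likely.

\begin{lemma}\label{tangent}
For every $\mu$ and every $n\ge0$, $\gamma(E_n\cap\G)\le Cy_n^{-3}$. Consequently, $P_{a,x}(E_n)\le C(y_n^{-3}+\alpha)$ for all $x$ and all $|a|=r$.
\end{lemma}

{\it Proof.} The translate $E_n-v$ is the set $E_n$ that belongs to the means $\mu_i+\ip{a_i}{v}$. So the second claim follows from the first, Lemma \ref{good} and Lemma \ref{tilt}(ii).

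Write $y=y_n$ and $\eta=y^{-20}$. For $g\in E_n\cap\G$, let $x=x(g)$ be the smallest maximizer of $f(\cdot,g)$ on $[y_n,y_{n+1}]$. In the derivatives with respect to $g$ below, this $x$ is held fixed. Put $t_u=(x-\mu_u-Y_u)/\sigma$.

\smallskip
{\it Step 1: we show that}
\begin{equation}\label{gen}
\Delta_gf(x,g)-\ip{g}{\nabla_gf(x,g)}\ge1.
\end{equation}
Let primes denote derivatives in $x$, and put $\phi_u=\phi(t_u)/\sigma$. Then $M'=-\sum\phi_u$, $M''=\sum t_u\phi_u/\sigma$, $\Delta_gM=r^2M''$, and $\ip g{\nabla_gM}=\sum Y_u\phi_u$. Substituting $Y_u=x-\mu_u-\sigma t_u$ gives
\begin{equation}\label{identity}
\Delta_gM-\ip g{\nabla_gM}=M''+xM'+\sum_u\mu_u\phi_u.
\end{equation}

Each term of $M\exp\{x^2/(2\sigma^2)\}$ is log-convex in $x$, and so is their sum. Thus $(\log M)''\ge-\sigma^{-2}$ everywhere. As $B$ is log-concave, also $(\log f)''\ge-\sigma^{-2}$. Since $\sqrt\eta\le\epsilon$, the definition of $E_n$ gives $\log f(x+\sqrt\eta,g)-\log f(x,g)\le4\eta$. It follows that $(\log f)'(x)\le C\sqrt\eta$. Hence
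\[
w:=-M'/M=h(x)-(\log f)'(x)\ge x,
\]
and
\begin{equation}\label{curv}
M''+xM'=M\{(\log M)''+w^2-xw\}\ge-\sigma^{-2}M.
\end{equation}

Since $\sum\phi_u=wM\ge xM$, we also have
\begin{equation}\label{drift}
\sum_u\mu_u\phi_u\ge AM-\sum_u(A/x-\mu_u)_+\phi_u.
\end{equation}
For $v\ge0$ and real $t$, we have $v\phi(t+v)\le Q(t)+(-t)_+$. For $t\ge0$ this holds because $\phi$ is decreasing on $[t,\infty)$. For $t<0$ it holds because $(t+v)\phi(t+v)\le1/2$ and $\phi\le1$. Put $\bar x=x-A/x$, and apply this inequality with $t=(\bar x-Y_u)/\sigma$ and $v=(A/x-\mu_u)_+/\sigma$. By Lemma \ref{good} and (\ref{mills}), the last sum in (\ref{drift}) is at most
\[
M_0(\bar x,g)+\frac1\sigma\sum_u(Y_u-\bar x)_+\le\delta B(\bar x)\Big(1+\frac{2}{\sigma\bar x}\Big)\le2\delta\exp(2A)B(x)=B(x).
\]
By (\ref{curv}) and (\ref{drift}), the right side of (\ref{identity}) is therefore at least $4M-B\ge B$. This is (\ref{gen}).

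\smallskip
{\it Step 2: a third derivative.} For $\tilde g\in\G$, put $F(\theta)=f(x,g\cos\theta+\tilde g\sin\theta)$. We claim that
\begin{equation}\label{third}
|F'''(\theta)|\le Cy^6\qquad\text{for }|\theta|\le\theta_1:=y^{-7}.
\end{equation}
Let $t_u(\theta)$ be the argument of $Q$ in the $u$th term of $B(x)F(\theta)$, and let $m_u=\max(|Y_u|,|\ip{a_u}{\tilde g}|)$. The third derivative of that term is at most
\[
C(1+m_u)^3\{1+t_u(\theta)^2\}\phi(t_u(\theta))
\]
in absolute value. Lemma \ref{good} gives $\#\{u:m_u\ge z\}\le4B(z)$. So the terms with $m_u>2x$ contribute at most $C\sum_{m_u>2x}m_u^3\le CB(x)$.

If $m_u\le2x$, then $|t_u(\theta)-t_u|\le1/x$. We have
\[
(1+t^2)\phi(t)\le Cx^3\{Q(\tilde t)+Q(x)\}\qquad\text{whenever }|t-\tilde t|\le1/x,
\]
as one sees from the bounds on $h$ by considering $t<0$, $0\le t\le x$ and $t>x$ in turn. These terms therefore contribute at most $Cx^6\{M(x,g)+sdQ(x)\}\le Cx^6B(x)$. This proves (\ref{third}).

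\smallskip
{\it Step 3: rotation.} Let $\mathcal A$ be the set of pairs $(g,\tilde g)$ with $g\in E_n\cap\G$, $\tilde g\in\G$ and $F''(0)\ge1$. For fixed $g$ and $\tilde g\sim\gamma$,
\[
F''(0)=\ip{\tilde g}{\nabla_g^2f\,\tilde g}-\ip g{\nabla_gf}
\]
has mean at least one, by (\ref{gen}). A centered normal quadratic form $W$ satisfies $\E W^4\le15(\E W^2)^2$. By H\"older's inequality, $(\E W_+)^2=(\E|W|)^2/4\ge\E W^2/60$, so $\Pr(W\ge0)\ge1/60$. As $\gamma(\G^c)\le1/120$, we obtain
\[
(\gamma\otimes\gamma)(\mathcal A)\ge\gamma(E_n\cap\G)/120.
\]

Let $\mathcal A_+$ be the part of $\mathcal A$ where $F'(0)\ge0$, and let $\theta_0=4\sqrt\eta$. On $\mathcal A_+$, (\ref{third}) gives $F''\ge1/2$ on $[0,\theta_1]$. Hence
\[
F(\theta)\ge1-\eta+\theta^2/4>1+2\eta\qquad(\theta_0\le\theta\le\theta_1),
\]
and so $g\cos\theta+\tilde g\sin\theta\notin E_n$ for these $\theta$.

The rotations $(g,\tilde g)\mapsto(g\cos\theta+\tilde g\sin\theta,\,-g\sin\theta+\tilde g\cos\theta)$, familiar from the Maurey--Pisier argument [\citet{Pisier86}], preserve $\gamma\otimes\gamma$. We have shown that the images of $\mathcal A_+$ under the angles $j\theta_0$, $0\le j\le\theta_1/\theta_0$, are pairwise disjoint. Thus $\mathcal A_+$ has measure at most $\theta_0/\theta_1=4y^{-3}$. Negative angles give the same bound for $\mathcal A\setminus\mathcal A_+$. This proves the lemma.

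\subsection{Thresholds defined by convex sets}

Let $U(p)=\phi(\Phi^{-1}(p))$, with $U(0)=U(1)=0$. This function is concave and symmetric about $1/2$, and $U(p)\asymp p\sqrt{\log(1/p)}$ on $(0,1/2]$. We use three classical facts.
\begin{enumerate}
\item[(a)] For a Borel set $K$, $|\E\{G\one(G\in K)\}|\le U(\gamma(K))$, since half-spaces are extremal.
\item[(b)] If $K$ is convex and $0<\gamma(K)<1$, then $\Phi^{-1}\circ\psi_K$ is concave. This is the inequality of \citet{Ehrhard83} applied to translates of $K$. In particular, $\psi_K$ is log-concave.
\item[(c)] For smooth $\psi:\R\to[0,1]$ and $Z\sim N(0,1)$, $U(\E\psi(Z))\le\E\{U(\psi(Z))^2+\psi'(Z)^2\}^{1/2}$ [\citet{Bobkov97}].
\end{enumerate}

When $K$ is also symmetric, $\psi_K$ decreases on $[0,\infty)$, which is the fact behind (\ref{wei}). Without symmetry, its rate of increase is controlled by the normalized barycenter
\[
b(K)=\frac{\E\{G\one(G\in K)\}}{U(\gamma(K))},\qquad |b(K)|\le1.
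\]

\begin{lemma}\label{slope}
Let $K$ be closed and convex with $\alpha\le\gamma(K)\le1-\alpha$. Let $|a|=r$ and $t=\ip{b(K)}a$. Then, for $z\ge c+1$,
\[
\psi_K'(z)\le\frac{1}{\sqrt{2\pi}}\,\frac{t_+}{1-t_+}+Ce^{-c(z-c)}.
\]
\end{lemma}

{\it Proof.} Write $\psi=\psi_K$, $p=\gamma(K)$, $\chi=\Phi^{-1}\circ\psi$ and $\kappa=\chi'(z)$. Since $\psi'=U(\psi)\chi'$ and $U\le1/\sqrt{2\pi}$, we may assume $\kappa>0$, and it suffices to bound $\kappa$.

By (b), $U(\psi)\le\psi'/\kappa$ on $(-\infty,z]$. As $\psi$ is unimodal, $\int|\psi'|\le2$. Using also $U(p)\ge\phi(c)$, we get
\[
\E\big[\{U(\psi(Z))+|\psi'(Z)|\}\one(Z>z)\big]\le3\phi(z)\le\zeta U(p),\qquad \zeta=3e^{-c(z-c)}.
\]
Let $J=\E\{\psi'(Z)\one(Z\le z)\}$. By (c), $(1-\zeta)U(p)\le(1+1/\kappa)J$. Integration by parts gives $\E\psi'(Z)=\E\{Z\one(G\in K)\}=tU(p)$, so $J\le(t+\zeta)U(p)$. Therefore
\[
\frac{\kappa}{1+\kappa}\le\frac{t+\zeta}{1-\zeta}\le t_++4\zeta.
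\]
Since $t_+\le r<1$ and $\zeta$ is small, $\kappa\le t_+/(1-t_+)+C\zeta$. This proves the lemma.

\medskip
The next lemma produces the constant in (\ref{rate}). Its main point is that the barycenters of nested sets cannot point in many different directions, however large $d$ is.

\begin{lemma}\label{convex}
Let $\R^d=K_0\supset K_1\supset\cdots$ be closed convex sets, empty from some index on, and put $\nu(g)=\max\{n:g\in K_n\}$. There is a set $\mathcal B$ with $\gamma(\mathcal B)\le3\alpha$ and the following property. If $|a|=r$, $z_0\in[c+1,c+3]$ and $z_n=z_0+n\epsilon$, then
\[
\E\big[\one(G\notin\mathcal B)\{\ell_a(z_{\nu(G)},G)+\ell_{-a}(z_{\nu(G)},G)\}\big]\le\sqrt{L/\pi}+C\sqrt{\log L}.
\]
\end{lemma}

{\it Proof.} Let $p_n=\gamma(K_n)$. Let $n_1$ be the first $n$ with $p_n\le1-\alpha$, and $n_2$ the first with $p_n<\alpha$. For $n_1\le n<n_2$, put $b_n=b(K_n)$. Define
\[
S(g)=\max_{n_1\le n<n_2}|\ip{b_n}{g}|,
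\]
an empty maximum being zero.

\smallskip
{\it Step 1: the size of $S$.} Cover $[\alpha,1-\alpha]$ by $O(L)$ intervals of the form $[q,2q]$ or $[1-2q,1-q]$ with $q\le1/4$. Suppose that $p_n$ and $p_m$ lie in one such interval and $|p_n-p_m|\le\beta q$, where $0<\beta\le1$. The sets are nested, so (a) gives
\[
|U(p_n)b_n-U(p_m)b_m|\le U(|p_n-p_m|).
\]
Concavity and symmetry give $|U(p_n)-U(p_m)|\le U(|p_n-p_m|)$. Hence $|b_n-b_m|\le2U(\beta q)/U(q)\le C\sqrt\beta$.

The vectors $\pm b_n$ can thus be covered by $CL/\rho^2$ balls of radius $\rho$, for every $\rho\in(0,1]$. The entropy bound of \citet{Dudley67} gives
\[
\E S(G)\le C\int_0^1\sqrt{\log(CL/\rho^2)}\,d\rho\le C\sqrt{\log L}.
\]
Put $H=\E S(G)+\sqrt{2\log(2/\alpha)}$ and $D=\{g:S(g)\le H\}$. The set $D$ is closed and convex. Since $S$ is $1$-Lipschitz, Gaussian concentration gives $\gamma(D^c)\le\alpha/2$. We take
\[
\mathcal B=K_{n_1-1}^c\cup K_{n_2}\cup D^c.
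\]

\smallskip
{\it Step 2: summation by parts.} Fix one of the two signs and write $P_n=P_{\pm a,z_n}$. The corresponding part of the expectation in the lemma equals
\begin{equation}\label{sum}
\sum_{n=n_1-1}^{n_2-1}P_n\{(K_n\setminus K_{n+1})\cap D\}.
\end{equation}
For any decreasing sets $A_n$,
\begin{equation}\label{abel}
\sum_{n=j}^{k}P_n(A_n\setminus A_{n+1})\le1+\sum_{n=j+1}^{k}\{P_n(A_n)-P_{n-1}(A_n)\}.
\end{equation}
Let $t_*=S(a)\le r$ and $\bar H=H+2\sqrt{\log L}$. Then $c+3\le\bar H\le c+C\sqrt{\log L}$. We split (\ref{sum}) according to whether $t_*z_n\le\bar H$.

\smallskip
{\it Step 3: the terms with $t_*z_n\le\bar H$.} Drop $D$, and use (\ref{abel}) with $A_n=K_n$, followed by Lemmas \ref{tilt}(iii) and \ref{slope}. The error terms $C\epsilon e^{-c(z_{n-1}-c)}$ have a bounded sum. If $t_*=0$, there are no other terms.

Suppose that $t_*>0$. For each $n$, at most one of $\ip{b_n}{a}$ and $\ip{b_n}{-a}$ is positive, and both are at most $t_*$. There are at most $(\bar H/t_*-z_0)/\epsilon$ differences in (\ref{abel}). So the two signs together contribute at most
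\[
C+\frac1{\sqrt{2\pi}}\,\frac{\bar H-t_*z_0}{1-t_*}
=C+\frac1{\sqrt{2\pi}}\Big(z_0+\frac{\bar H-z_0}{1-t_*}\Big)
\le\sqrt{L/\pi}+C\sqrt{\log L}.
\]

\smallskip
{\it Step 4: the terms with $t_*z_n>\bar H$.} Use (\ref{abel}) with $A_n=K_n\cap D$. Let $\psi=\psi_{A_n}$, where $n_1\le n<n_2$. We have $\E\psi(Z)\ge\alpha/2$ and $Q(c+1)\le\alpha/4$. So $\psi(\tilde z)\ge\alpha/4$ for some $\tilde z\le c+1$.

Suppose that $t_*z\ge\bar H$. Then $z-\tilde z\ge1/t_*$, and log-concavity gives
\[
(\log\psi)'(z)\le t_*\log(4/\alpha)\le2Lt_*.
\]
Given $Z=z$, one of the variables $\ip{b_m}{G}$ is normal with mean $\pm t_*z$ and variance at most one. On $D$ its absolute value is at most $H$, so $\psi(z)\le Q(t_*z-H)$. Thus $\psi'(z)\le2Lt_*Q(t_*z-H)$.

Put $v=2\sqrt{\log L}$. By Lemma \ref{tilt}(iii), the terms in question contribute at most
\[
1+2L\sum_{n:\,t_*z_{n-1}>\bar H}\epsilon t_*\,Q(t_*z_{n-1}-H)\le1+2L\Big\{Q(v)+\int_v^\infty Q\Big\}\le C
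\]
for each sign. This proves the lemma.

\subsection{The upper bound}

{\it Proof of Theorem 1.} We first replace the count $N$ by its conditional mean. If $c\le x\le x_1-1$, then $B(x)=Q(x)/Q(x_1)\ge e^x$. Let $\mathcal N$ be the event that, for every $k$ with $x_k\le x_1-1$,
\[
f(x_k,G)\ge1+k^{-1/3}\ \Rightarrow\ N(x_k)\ge k,\qquad
f(x_k,G)\le1-k^{-1/3}\ \Rightarrow\ N(x_k)<k.
\]
Chernoff's bounds, applied given $G$, yield
\[
\Pr(\mathcal N^c)\le\sum_{k\ge e^c}\exp(-k^{1/3}/4)\le\alpha.
\]

Suppose that $\mathcal N$ occurs, $R\ge1$ and $c<T\le x_1-1$. Then
\begin{equation}\label{cross}
f(T,G)\ge1-\eta(T),\qquad f(x,G)\le1+\eta(x)\quad(c\le x\le T).
\end{equation}
The first inequality holds because $N(T)\ge R\ge e^T$. For the second, let $c\le x<T$ and choose $k>R$ with $x_k\le x<x_{k-1}$. Then $N(x_k)<k$ and $k\ge B(x)\ge e^x$, so
\[
f(x,G)\le\frac{M(x_k,G)}{k-1}\le\frac{k}{k-1}(1+k^{-1/3})\le1+\eta(x).
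\]
The case $x=T$ follows by continuity.

Let $K_0=\R^d$. For $n\ge1$, let $K_n$ be the closed convex hull of $O_n$ if $y_n\le x_1-1$, and the empty set otherwise. Let $\nu$ and $\mathcal B$ be as in Lemma \ref{convex}, and put $\tau(g)=y_{\nu(g)}$.

Suppose now that $\mathcal N$ occurs, $G\in\G$, $R\ge1$ and $c+2\le T\le x_1-2$. Let $n$ satisfy $y_n\le T<y_{n+1}$. By (\ref{cross}), $G\in K_n$. If $G\notin K_{n+3}$, then $|T-\tau(G)|\le2\epsilon$. If $G\in K_{n+3}$, then Lemma \ref{hull} and (\ref{cross}) give $G\in E_n$. We therefore apply Lemma \ref{loo} with
\[
\mathcal T(g)=[c,c+2]\,\cup\,[x_1-2,x_1]\,\cup\,[\tau(g)-2\epsilon,\tau(g)+2\epsilon]\,\cup\bigcup_{n:\ g\in E_n,\ y_n\le\alpha^{-2/3}}[y_n,y_{n+1}].
\]
By Lemmas \ref{good} and \ref{tangent}, the probability in Lemma \ref{loo} is at most
\[
\gamma(\mathcal B)+\Pr(\mathcal N^c)+\gamma(\G^c)+C\sum_{n:\,y_n>\alpha^{-2/3}}y_n^{-3}\le C\alpha+C\alpha^{4/3}/\epsilon\le C\alpha.
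\]

It remains to bound, for each $i$, the sum over $e$ of the expectations in Lemma \ref{loo}. We treat the parts of $\mathcal T(G)$ separately, using Lemma \ref{tilt}(i) on each interval.

The first two intervals are nonrandom. They contribute at most $C$, since $\E\ell_a(x,G)=1$ for every $x$. By the second claim of Lemma \ref{tangent}, the last union contributes at most
\[
C\sum_{n:\,y_n\le\alpha^{-2/3}}(y_n^{-3}+\alpha)\le\frac{C}{\epsilon c^2}+\frac{C\alpha^{1/3}}{\epsilon}\le C.
\]
For the interval around $\tau(G)$, apply Lemma \ref{convex} with $z_0=c+1$, $c+2$ and $c+3$. Its contribution, summed over $e$, is at most
\[
(1+C\epsilon)\big(\sqrt{L/\pi}+C\sqrt{\log L}\big)\le\sqrt{L/\pi}+C\log L.
\]
Lemma \ref{loo} now gives
\[
\E\frac{V_I}{R\vee1}\le C\alpha+\frac{\alpha|I|}{sd}\big(\sqrt{L/\pi}+C\log L\big).
\]
This completes the proof of Theorem 1.

\subsection{The lower bound}

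The idea of the construction is due to \citet{Lei26}. The nulls load weakly on one factor, and groups of non-nulls steer the threshold according to the value of that factor. His non-nulls have no independent noise before a final small perturbation. Here they must keep independent noise of variance $\lambda$, which may be close to one.

\medskip
{\it Proof of Theorem 2.} Fix an integer $J\ge1$, and put $w_j=j\sqrt{2L}/J$ for $0\le j\le J$. Let $0<\rho<r$ be small, and put $v_j=w_j/\rho$ and $m_j=\exp(-r^2v_j^2/2)$. For $1\le j\le J$, take $\lfloor m_jd\rfloor$ non-null statistics of the form
\[
X_i=r^2v_j+rw_j-rW+\sigma\xi_i,
\]
where $W\sim N(0,1)$ is independent of the $\xi_i$. The remaining statistics are nulls, $X_i=\rho W+\sqrt{1-\rho^2}\,\xi_i$. The correlation matrix is at least $\lambda I_d$. We let $d\to\infty$, then $\rho\to0$, and then $J\to\infty$.

Condition on $W=w\in(w_{j-1},w_j)$. By the Glivenko--Cantelli theorem, as $d\to\infty$, the ratio $N(x)/B(x)$ converges uniformly on $[c,v_J]$ to $f_0(x)+\sum_{l=1}^Jf_l(x)$. Here $f_0$ comes from the nulls and $f_l$ from group $l$.

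For the nulls, uniformly on $[c,v_J]$,
\[
\frac{x\mp\rho w}{\sqrt{1-\rho^2}}=x+\rho\Big(\frac{\rho x}2\mp w\Big)+O(\rho^3).
\]
Also $h(x)=x+O(1)$ there, and the null proportion tends to one as $\rho\to0$. Hence, uniformly in $x$,
\begin{equation}\label{null}
f_0(x)=\frac\alpha s\sum_{e\in\mathcal S}\exp\{e\rho xw-(\rho x)^2/2\}+o(1)\le\alpha\exp(w^2/2)+o(1).
\end{equation}
Note that $\alpha\exp(w^2/2)<1$.

For group $l$, put $D_l=r(w_l-w)$. Its conditional mean is $\beta_l=r^2v_l+D_l$, which is positive for small $\rho$. So $f_l(x)$ lies between $\alpha H_l(x)/s$ and $\alpha H_l(x)$, where
\[
H_l(x)=m_l\,Q\{(x-\beta_l)/\sigma\}/Q(x).
\]
For $x\le\beta_l$, we have $H_l(x)\le2H_l(\beta_l)$. For $x=v_l+t\in[\beta_l,v_J]$, Mills' ratio gives
\[
\log H_l(x)=v_lD_l+\frac{t^2}{2}-\frac{(t-D_l)^2}{2\sigma^2}+O\{\log(1/\rho)\}.
\]
The quadratic in $t$ has a negative leading coefficient, because $\sigma<1$. For fixed $\kappa\in(0,w_1)$, the following therefore hold as $\rho\to0$.
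\begin{itemize}
\item If $l<j$, then $D_l<0$ and $H_l\to0$ uniformly on $[c,v_J]$.
\item If $l\ge j$, then $H_l\to0$ uniformly on $[c,v_j-\kappa/\rho]$.
\item Since $D_j>0$, $H_j(v_j)\to\infty$.
\end{itemize}

Thus, for small $\rho$ and then large $d$, we have $N<B$ on $[c,v_j-\kappa/\rho]$ and $N(v_j)>B(v_j)$. It follows that $R\ge1$ and $w_j-\kappa\le\rho T\le w_j$. The false discovery proportion is the null count at $T$ divided by $B(T)$. By (\ref{null}), and since $\kappa$ is arbitrary, its iterated lower limit is at least $(\alpha/s)\exp(w_jw-w_j^2/2)$. Fatou's lemma gives
\[
F_\lambda(\alpha)\ge\frac\alpha s\sum_{j=1}^J\int_{w_{j-1}}^{w_j}\phi(w-w_j)\,dw=\frac\alpha s\,J\Big\{\Phi\Big(\frac{\sqrt{2L}}J\Big)-\frac12\Big\}.
\]
As $J\to\infty$, the right side tends to $\alpha\sqrt L/(s\sqrt\pi)$. This proves the theorem.

\section{Further discussion}

\subsection{The choice of level}

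Suppose that the variances are known, and that all we know about the correlations is $\Sigma\succeq\lambda I_d$. For a target $\alpha$ and a fixed $\theta>0$, run the two-sided BH method at level
\[
\theta\,\frac{2\sqrt\pi\,\alpha}{\sqrt{\log(1/\alpha)}}.
\]
By (\ref{sharp}), its worst-case FDR is $(\theta+o(1))\alpha$ as $\alpha\to0$. For all sufficiently small $\alpha$, it therefore controls the FDR throughout the class if $\theta<1$, and fails to do so if $\theta>1$.

This adjustment involves neither $d$ nor the correlations, and it keeps the critical constants linear in the rank. For comparison, consider the weighted method of \citet{Sarkar23} with a common weight $w<1$. For fixed $k$ and $d\to\infty$, its $k$th critical constant on the original $p$-value scale is asymptotic to $k^w\alpha/d$. That method, however, has an explicit guarantee at every level.

\subsection{Directional errors and confidence intervals}

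In the two-sided problem, take $I=\{1,\dots,d\}$ in Theorem 1. If $H_i$ is rejected and $\mu_iX_i\le0$, then $|Z_i|\ge T$. The same is true if $H_i$ is rejected and the interval $X_i\pm T$ of \citet{BY05} misses $\mu_i$. Hence, for $\Sigma\succeq\lambda I_d$ and $\alpha\le1/10$, both the directional FDR and the false coverage rate are at most $\alpha\sqrt L/(2\sqrt\pi)+C_\lambda\alpha\log L$. Both are at least the FDR, so (\ref{sharp}) describes their worst cases too.

\subsection{Factor models and variable selection}

Theorem 1 applies to every factor model with independent residuals in which each residual carries at least a fraction $\lambda$ of its statistic's variance. The number of factors is irrelevant. It also applies to stationary sequences whose spectral density is bounded away from zero. For example, it covers the autoregression of order one with parameter $\rho\ne0$, with $\lambda=(1-|\rho|)/(1+|\rho|)$.

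Now consider a normal linear model with known error variance and a full-rank design with Gram matrix $\Gamma$. The least squares $z$-statistics have correlation matrix $\Lambda^{-1/2}\Gamma^{-1}\Lambda^{-1/2}$, where $\Lambda$ is the diagonal part of $\Gamma^{-1}$. Its smallest eigenvalue is at least $\lambda_{\min}(\Gamma)/\lambda_{\max}(\Gamma)$. Theorem 1 thus holds uniformly over designs with bounded condition number, for any number of variables and with no sparsity assumption.

\section{Concluding remarks}

Once each $z$-statistic has a fixed share of independent noise, many factors do no more harm to the BH method than one, to first order at small levels. Conversely, Theorem 2 shows that the same worst case is reached even when independent noise makes up, say, 99\% of every variance.

The results have three limitations. First, we have not evaluated $C_\lambda$, and the value our proof gives is large. Theorem 1 therefore yields no useful numerical bound at $\alpha=0.05$. Second, our $C_\lambda$ diverges as $\lambda\to0$, so we make no claim about Lei's conjecture over all correlation matrices. The condition $\Sigma\succeq\lambda I_d$ implies that the weights $1-R_i^2$ of \citet{Sarkar23} are at least $\lambda$, where $R_i$ is the multiple correlation of $X_i$ with the other statistics. We do not know whether that weaker condition suffices. Third, the variances are assumed known. For $t$-tests, both Lemma \ref{tangent} and the use of Ehrhard's inequality would need new arguments.

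\end{document}
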